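# Sharing the Optimism: A Sharp Exploration Threshold for Cooperative Bandits with Imperfect Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative UCB is normally tuned so that each agent would find the best arm even if it were alone. We ask how little exploration suffices when neighbors can correct one another, and how the answer depends on the quality of the links. Consider the bonus $\sigma\sqrt{2c\log t/n}$, and let messages be lost with any probability strictly between 0 and 1. We prove that the group regret is logarithmic on all $\sigma$-sub-Gaussian instances if and only if $c\psi^*\ge1$. Here $\psi^*$ is the fractional domination number of the graph joining agents within message range. On Gaussian instances the regret tail has exponent exactly $c\psi^*$, and below the threshold the regret is $T^{1-c\psi^*+o(1)}$. At the threshold, one-hop reward sharing is asymptotically within a factor $d_{\max}+1$ of the centralized optimum, for any number of agents. We also show that for bounded rewards, discarding messages can turn nearly linear regret into logarithmic regret. Finally, the threshold can be discontinuous at perfect communication.

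## 1 Introduction

In the cooperative bandit problem, $N$ agents on a graph $G$ face the same $K$ arms and pass their observations to nearby agents. The simplest policy has each agent run UCB on all the samples it holds. Madhushani, Dubey, Leonard and Pentland (2021) analyzed this policy under link failures, deliberate discarding of messages, and delays.

Their analysis bounds the probability that each agent underestimates the best arm, and then sums over agents. It requires an exploration constant $c=\xi+1>2$. However, one agent's mistake need not last. If a neighbor keeps playing the best arm, its messages correct the mistake, and the correction spreads. A lasting failure requires *all* agents to be misled together. How likely this is depends on how many agents a single unlucky reward can reach. We therefore ask: **how much optimism does a network need, and do imperfect links raise or lower that amount?**

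**Contributions.** First, we show that $c=1/\psi^*(G_\gamma)$ suffices for logarithmic regret, where $\gamma$ is the message life. This covers link failures, discarding, message-passing and bounded random delays. With this tuning, the leading term in Theorem 1 of Madhushani et al. is divided by more than $8\psi^*(G)$. On bounded-degree graphs this is a factor of order $N$.

Second, we prove a matching lower bound whenever messages can be lost. This gives the exact threshold, the exact tail exponent, and the growth exponent of the regret below the threshold, on every connected graph.

Third, for bounded rewards we show that discarding enough messages makes every $c>1/N$ sufficient, even on the complete graph. Madhushani et al. observed experimentally that discarding can help, although their bound never improves with it. We exhibit a regime in which it provably helps.

Finally, we give a six-agent network and a value of $c$ for which two-armed regret is logarithmic with perfect links, but polynomial for every positive failure probability.

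**Related Work.** For one agent, Audibert, Munos and Szepesvári (2009) proved polynomial upper bounds on the regret tail of UCB. Salomon, Audibert and El Alaoui (2011) showed that for $c<1$ the worst-case regret grows roughly as $T^{1-c}$. Fan and Glynn (2021) found exact tail exponents and showed that large regret comes from unlucky early rewards of the best arm. These are the closest results to ours, and they correspond to $N=1$. Our lower bound builds on their mechanism. The new difficulty is to make the network distribute the bad luck in the cheapest way.

Kolla, Jagannathan and Gopalan (2018) analyzed UCB with reward sharing. They also proved lower bounds for non-altruistic, individually consistent policies, equal to $N/3$ times the bound of Lai and Robbins (1985) on the cycle. Our tuning avoids these bounds because an agent with $c<1$ is not consistent on its own. Leading terms independent of $N$ are already attainable by other means, such as consensus (Martínez-Rubio et al., 2019) or an elected leader (Wang et al., 2020). Our results concern the plain index rule, which uses neither.

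The fractional domination program appears in Buccapatnam, Eryilmaz and Shroff (2014) as the cost of exploring with side observations. Here it is the cost of misleading a network. The idea that sparse communication protects a group from a common mistake goes back to Bala and Goyal (1998) and Zollman (2007), who consider myopic agents; see also Hedden and Raghavan (2026). We know of no earlier determination of the exploration threshold or the tail exponent on a network.

## 2 Preliminaries

**Notation.** The graph $G=(\mathcal V,\mathcal E)$ is connected, with $N$ vertices and maximum degree $d_{\max}$. Its power $G_\gamma$ joins vertices at distance at most $\gamma$. We write $\mathcal N_i^+$ for the closed neighborhood of $i$ in $G_\gamma$. The letter $C$ denotes constants that may depend on the instance, the network and $c$, but not on $t$, $T$ or $x$.

**Problem Setting.** There are $K\ge2$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and gaps $\Delta_k=\mu_1-\mu_k$. In each round, every agent pulls an arm and receives an independent reward. Rewards are $\sigma$-sub-Gaussian. A *Gaussian instance* has normal rewards of variance $\sigma^2$.

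**Networked Communication.** Each pull by agent $j$ has a random *type* $\omega=(j,(D_i)_{i\in\mathcal V})$, where $D_j=0$ and $D_i\in\{0,\dots,D\}\cup\{\infty\}$ for a fixed $D$. If the pull is made in round $s$, agent $i$ holds the sample from the end of round $s+D_i$ onward. The *audience* of the type is $\{i:D_i<\infty\}$.

Types are drawn independently across pulls, and independently of the arm, the reward and the past. Their law depends only on $j$. Let $\Omega$ be the finite set of types of positive probability. We assume throughout that every audience of $j$ lies in $\mathcal N_j^+$, and that some audience of $j$ equals $\mathcal N_j^+$.

The network is *lossy* if every $j$ also has a *private* type, one with audience $\{j\}$.

This model includes the algorithms RCL-LF, RCL-SD and Delayed MP-UCB of Madhushani et al. In RCL-LF, a transmission succeeds with probability $p>0$ and agent $i$ keeps a message with probability $p_i>0$. It is lossy if $p<1$, or if all $p_i<1$. *Reward sharing* means RCL-LF with $\gamma=1$ and $D=0$. It is *perfect* if $p=p_i=1$.

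**Exploration Strategy.** In rounds $t=1,\dots,K$, every agent pulls arm $t$. Let $N_k^i(t)$ be the number of samples of arm $k$ that agent $i$ holds after round $t$, and let $\hat\mu_k^i(t)$ be their mean. For $t\ge K$, agent $i$ pulls in round $t+1$ an arm maximizing

$$Q_k^i(t)=\hat\mu_k^i(t)+\sigma\sqrt{\frac{2c\log t}{N_k^i(t)}},\qquad c>0.$$

**Regret.** Let $n_k^i(T)$ count the pulls of arm $k$ by agent $i$ up to round $T$. Put $R_T=\sum_{i,k}\Delta_kn_k^i(T)$ and $\mathsf{Reg}_G(T)=\mathbb E R_T$.

**Definition 1 (Fractional domination number).**
$$\psi^*=\psi^*(G_\gamma)=\min\Big\{\sum_jx_j:\ x\ge0,\ \sum_{j\in\mathcal N_i^+}x_j\ge1\text{ for all }i\Big\}.$$

Summing the constraints gives $\psi^*(G)\ge N/(d_{\max}+1)$, with equality for regular graphs.

**Definition 2 (Clique coefficient).** Fix a partition $\mathcal C$ of $G_\gamma$ into cliques. Let $q_{ij}$ be the probability that $i$ is in the audience of a pull by $j$. Choose $q_i\in[0,1]$ with $q_i\le q_{ij}$ for all other $j$ in the clique of $i$. Set
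$$\Gamma=\sum_i(1-q_i)+\sum_{J\in\mathcal C}\max_{i\in J}q_i\ \le\ N.$$

For reward sharing, $q_i=pp_i$ gives the coefficient in Theorem 1 of Madhushani et al. Without losses, $\Gamma$ can be taken to be the clique covering number $\bar\chi(G_\gamma)$.

**Organization.** Sections 3 and 4 establish the threshold. Section 5 treats discarding, and Section 6 treats perfect links. Each theorem is followed by a sketch, and complete proofs are in the Appendix.

## 3 Logarithmic Regret with Shared Optimism

We first show that the tail exponent of the group is at least $\psi^*$ times the exponent $c$ guaranteed for a single agent.

**Theorem 1 (Regret and tail upper bounds).** For every instance and every $c>0$,
$$\mathbb P(R_T\ge x)\le Cx^{-c\psi^*}\qquad\text{for all }T\ge K,\ x\ge C\log T.$$
If $c\psi^*<1$, then $\mathsf{Reg}_G(T)\le CT^{1-c\psi^*}$. If $c\psi^*\ge1$, then
$$\limsup_{T\to\infty}\frac{\mathsf{Reg}_G(T)}{\log T}\le c\,\Gamma\sum_{k>1}\frac{2\sigma^2}{\Delta_k}.$$

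*Proof sketch.* We group the rewards of arm 1 by type and assign each group a number measuring its bad luck. These numbers are independent and have exponential tails. If all agents underestimate arm 1 at time $t$, the numbers divided by $c\log t$ yield a fractional dominating set. This has probability $O(t^{-c\psi^*})$. Otherwise some agent plays arm 1 often, and its samples correct the others, one edge at a time. $\square$

**Remark 1 (Comparison with centralized learning).** At $c=1/\psi^*$, the bound is $\Gamma/\psi^*$ times the Gaussian Lai–Robbins constant of a centralized learner. For $\gamma=1$ this ratio is at most $d_{\max}+1$, whatever $N$ and $p>0$ are.

With perfect links the ratio is $3/2$ on even cycles. It is $1$ if each clique of $\mathcal C$ contains a vertex with no neighbor outside that clique, since then $\psi^*=|\mathcal C|$. A path with a leaf attached to each vertex is an example.

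**Remark 2 (Source of the improvement).** The earlier bound has $8(\xi+1)\sigma^2>16\sigma^2$ where ours has $2\sigma^2/\psi^*$. The factor 8 reflects familiar single-agent refinements, while the factor $\psi^*$ is the network effect. The comparison is asymptotic in $T$. The additive constants in our proof can be exponential in $|\Omega|$.

## 4 A Matching Lower Bound for Random Communication Failures

To attain the exponent $c\psi^*$, agent $j$ should broadcast unlucky samples in proportion to its weight $x_j$. The obstacle is that UCB decides who samples, and an agent that hears bad news stops pulling the arm. Lost messages remove this obstacle.

**Theorem 2 (Tail lower bound).** Consider a lossy network and a Gaussian instance. For every $c>0$ and $\varepsilon\in(0,1)$ there is $x_0$ such that
$$\mathbb P(R_T\ge x)\ge x^{-c\psi^*-\varepsilon}\qquad\text{whenever }x_0\le x\le(1-\varepsilon)N\Delta_2T.$$

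*Proof sketch.* We spread the bad luck over about $m\psi^*$ broadcast samples, where $m$ is large. Each sample then accounts for a small share of the exponent, so a few additional private samples are almost free. We use these to control the agents. One poor private reward from every other arm keeps agent $j$ on arm 1 for $\lceil mx_j\rceil$ broadcasts. One worse private reward from arm 1 then stops it. After a bounded number of rounds, the whole group has abandoned arm 1. $\square$

Taking $x=N\Delta_2T/2$ and combining with Theorem 1 gives our main result.

**Corollary (Sharp threshold).** On a lossy network, the regret is $O(\log T)$ on every $\sigma$-sub-Gaussian instance if and only if
$$c\ \ge\ 1/\psi^*(G_\gamma).$$
For smaller $c$, every Gaussian instance has $\mathsf{Reg}_G(T)=T^{1-c\psi^*+o(1)}$.

**Remark 3 (Range and reliability).** The threshold is the same for all $0<p<1$, but it rises with the message life. On a lossy cycle with $2\gamma+1\le N$, it equals $(2\gamma+1)/N$. Forwarding messages one hop further can therefore change logarithmic regret into polynomial regret.

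## 5 Message Discarding Under Bounded Rewards

Theorem 2 uses a bounded number of extreme rewards, so only a bounded number of messages must get through. With bounded rewards, misleading an agent until time $t$ takes order $\log t$ samples. The delivery probabilities then affect the exponent.

**Theorem 3 (Discarding restores logarithmic regret).** Consider reward sharing.

(a) Fix $G$, an instance with bounded rewards, and $c>1/N$. There is $q_0>0$ such that $\mathsf{Reg}_G(T)=O(\log T)$ whenever $0<pp_i\le q_0$ for all $i$.

(b) Let $G$ be complete, $\sigma=1$ and $c<1/2$. Let arm 1 be uniform on $\{-1,1\}$, and let arm 2 always pay $-0.1$. With perfect links, $\mathsf{Reg}_G(T)=\Omega(T^{1-2c})$. The same holds with no communication.

*Proof sketch.* When messages are rarely kept, it is very unlikely that many of the first $O(\log t)$ samples are shared. Each agent must then be misled by its own private samples, which gives an exponent close to $cN$. With perfect links, one run of bad rewards misleads everyone. $\square$

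**Remark 4 (Size of the effect).** Take $N>4$, $c=2/N$ and $p=1$ in (b). Keeping all messages and dropping all messages both give regret $\Omega(T^{1-4/N})$. Keeping a small positive fraction gives $O(\log T)$.

## 6 A Discontinuity at Perfect Communication

Theorem 2 relies on private samples, and this reliance cannot be removed in general. The *3-sun* consists of a triangle of *inner* agents and three *outer* agents, each adjacent to a different pair of inner agents. Weight $1/2$ on each inner agent is feasible in Definition 1. Summing the three outer constraints shows that it is optimal, so $\psi^*=3/2$.

**Theorem 4 (Perfect links).** Consider perfect reward sharing.

(a) If $G$ is regular, the conclusion of Theorem 2 still holds.

(b) There is an absolute constant $\eta>0$ such that, on the 3-sun, every two-armed instance satisfies
$$\mathbb P(R_T\ge x)\le Cx^{-c(3/2+\eta)}\qquad\text{for }x\ge C\log T.$$
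If $c(3/2+\eta)>1$, then $\mathsf{Reg}_G(T)=O(\log T)$.

*Proof sketch.* On a regular graph, the first round already spreads samples in the optimal proportions. On the 3-sun, exponent $3c/2$ requires the three inner agents to produce equally many, equally poor samples. Each inner agent sees all three streams, while each outer agent sees only two. The inner agents would therefore stop sampling before the outer agents were sufficiently misled. $\square$

**Remark 5 (Rare failures matter).** Take $1/(3/2+\eta)<c<2/3$ and any two-armed Gaussian instance on the 3-sun, with $p_i=1$. The regret is $O(\log T)$ at $p=1$, and $T^{1-3c/2+o(1)}$ for every $0<p<1$.

## 7 Conclusions

On a lossy network, cooperative UCB needs exactly a $1/\psi^*(G_\gamma)$ share of the exploration constant that an isolated agent needs. Imperfect communication can help, by making errors more independent. It can also hurt, by permitting sampling patterns that perfect links rule out.

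Three questions remain open. We do not know the exact exponent for perfect links on general irregular graphs, and our $\eta$ is not explicit. We have not determined how the exponent depends on $p$ for bounded rewards. We also do not know the horizon at which the smaller exploration constant begins to pay off.

## References

- J.-Y. Audibert, R. Munos, C. Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*.
- V. Bala, S. Goyal (1998). Learning from neighbours. *Review of Economic Studies*.
- S. Buccapatnam, A. Eryilmaz, N. Shroff (2014). Stochastic bandits with side observations on networks. *SIGMETRICS*.
- L. Fan, P. Glynn (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.
- B. Hedden, M. Raghavan (2026). Algorithmic monoculture and its critics. arXiv:2604.06047.
- R. Kolla, K. Jagannathan, A. Gopalan (2018). Collaborative learning of stochastic bandits over a social network. *IEEE/ACM Transactions on Networking*.
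- T. L. Lai, H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- U. Madhushani, A. Dubey, N. E. Leonard, A. Pentland (2021). One more step towards reality: Cooperative bandits with imperfect communication. arXiv:2111.12482.
- D. Martínez-Rubio, V. Kanade, P. Rebeschini (2019). Decentralized cooperative stochastic bandits. *NeurIPS*.
- A. Salomon, J.-Y. Audibert, I. El Alaoui (2011). Regret lower bounds and extended Upper Confidence Bounds policies in stochastic multi-armed bandit problem. arXiv:1112.3827.
- P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, A. Russo (2020). Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*.
- K. Zollman (2007). The communication structure of epistemic communities. *Philosophy of Science*.

## A Proof of Theorem 1

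Throughout the Appendix we rescale so that $\sigma=1$. Fix $\theta\in(0,1/5]$ and put $\delta=\theta\Delta_2$. Constants may depend on $\theta$. In Appendices B–D we take $\theta=1/5$.

We use a version of the reward-stack construction (Lattimore and Szepesvári, 2020). For each $(j,k)$, draw an i.i.d. sequence of types for the successive pulls of arm $k$ by $j$. For each $(k,\omega)$, draw an i.i.d. stack of rewards for the successive pulls of arm $k$ with type $\omega$. All these sequences are independent, and the resulting process has the required law.

A type fixes the sender and all delays. Hence, at every time, *each agent holds an initial segment of each stack*.

The *shortfall* of a reward $X$ of arm $k$ is $\mu_k-X$. Let $S_{k,\omega}(n)$ be the total shortfall of the first $n$ rewards in stack $(k,\omega)$. Let $L_{ijk}(n)$ count how many of the first $n$ types in sequence $(j,k)$ have $i$ in their audience. Define
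$$U=\sum_{k,\omega}\sup_{n\ge0}\big(|S_{k,\omega}(n)|-\delta n\big)+\sum_{i,j,k}\sup_{n\ge0}\big((1-\theta)q_{ij}n-L_{ijk}(n)\big).$$
Every term is nonnegative. Chernoff bounds and a union bound over $n$ give $\mathbb P(U>u)\le Ce^{-u/C}$. The initial-segment property gives, for all $i$, $k$ and $t\ge K$,
$$|\hat\mu_k^i(t)-\mu_k|\le\delta+U/N_k^i(t).\tag{1}$$

Call agent $i$ *pessimistic* at time $t\ge K$ if $Q_1^i(t)<\mu_1-2\delta$. Let $\tau\in[K,\infty]$ be the first time from which no agent is ever pessimistic. For $t\ge K$, define
$$F_t=\{\text{at some time }s\in[t,2t],\text{ all agents are pessimistic}\}.$$
For $k>1$, put
$$b_k(T)=\frac U\delta+\frac{2c\log T}{(\Delta_k-4\delta)^2}\ \le\ b_2(T).$$

**Lemma 1.** (a) An agent holding at least $U/\delta$ samples of arm 1 is not pessimistic, then or later.

(b) Suppose $i$ is not pessimistic at time $t\in[K,T]$ and pulls $k>1$ in round $t+1$. Then $N_k^i(t)\le b_k(T)$. For given $i$ and $k$, there are at most $b_k(T)$ such times.

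*Proof.* Part (a) follows from (1). For (b), if $N_k^i(t)>b_k(T)$, then (1) gives
$$Q_k^i(t)<\mu_k+2\delta+(\Delta_k-4\delta)=\mu_1-2\delta\le Q_1^i(t),$$
so $k$ is not pulled. At the times in question, the counts $N_k^i(t)$ are distinct positive integers. $\square$

**Lemma 2.** For $t\ge K$, we have $\mathbb P(\tau>(N+2)t)\le\mathbb P(F_t)+Ce^{-t/C}$.

*Proof.* Put $H=(N+2)t$, and let $q>0$ be the smallest $q_{ij}$ over adjacent $i,j$. Choose $\varepsilon>0$ so small that, for all large $t$, the event $U\le\varepsilon t$ implies
$$\frac tN-Kb_2(H)\ge\frac U\delta,\qquad(1-\theta)q\big(t-D-Kb_2(H)\big)-U\ge\frac U\delta.\tag{2}$$
Suppose that $U\le\varepsilon t$ and that $F_t$ fails. Call an agent *informed* once it holds at least $U/\delta$ samples of arm 1.

By pigeonhole, some agent is not pessimistic at $t/N$ or more times in $[t,2t]$. By Lemma 1(b) and the first inequality in (2), it is informed by time $3t$.

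Suppose $j$ is informed at a time $s\in[3t,H-t]$. By Lemma 1, it pulls arm 1 at least $t-D-Kb_2(H)$ times in rounds $s+1,\dots,s+t-D$. Every delivery from a pull up to round $s+t-D$ is complete by time $s+t$. The definition of $U$ and the second inequality in (2) show that all neighbors of $j$ are then informed.

Since $G$ is connected, all agents are informed by time $3t+(N-1)t=H$. Hence $\tau\le H$. The tail bound on $U$ finishes the proof, with small $t$ absorbed into $C$. $\square$

**Lemma 3.** (a) If $\mathbb P(F_t)\le Ct^{-\kappa}$ for all $t\ge K$, then $\mathbb P(R_T\ge x)\le Cx^{-\kappa}$ for $x\ge C\log T$.

(b) If $\sum_t\mathbb P(F_t)<\infty$, then
$$\mathsf{Reg}_G(T)\le\frac{\Gamma}{1-\theta}\sum_{k>1}\frac{2c\Delta_k\log T}{(\Delta_k-4\delta)^2}+C.$$

*Proof.* Lemma 1(b) gives $n_k^i(T)\le\tau+b_k(T)$ for $k>1$. Thus $R_T\le C(\tau+U+\log T)$, and (a) follows from Lemma 2.

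For (b), Lemma 2 gives $\mathbb E\tau<\infty$. Fix $k>1$ and a clique $J\in\mathcal C$. Number its agents $1,\dots,|J|$ in the order of their last pull of $k$ up to round $T$. Write $n_r=n_k^r(T)$ and $X_r=n_1+\dots+n_r$, with $X_0=0$. We claim that
$$n_r+q_rX_{r-1}\le b':=\frac{b_k(T)+U+N(\tau+D+1)}{1-\theta}.\tag{3}$$

Let the last pull of agent $r$ be in round $t+1$. If $t<\tau$, the left side of (3) is at most $N\tau$.

Otherwise, note that each agent $s<r$ has made all its $n_s$ pulls by round $t+1$. At most $D+1$ of them are too recent to have arrived by time $t$. By Lemma 1(b),
$$
\begin{aligned}
b_k(T)\ge N_k^r(t)&\ge n_r-1+\sum_{s<r}\big(L_{rsk}(n_s)-D-1\big)\\
&\ge n_r+(1-\theta)q_rX_{r-1}-U-N(D+1).
\end{aligned}
$$
This proves (3).

Thus $X_r\le b'+(1-q_r)X_{r-1}$. For $y\ge1$ we have $1+(1-q_r)y\le y+1-q_r$, so induction gives
$$X_{|J|}\le b'\Big(1+\sum_{r\ge2}(1-q_r)\Big)\le b'\Big(\sum_{i\in J}(1-q_i)+\max_{i\in J}q_i\Big).$$
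Multiply by $\Delta_k$, sum over cliques and arms, and take expectations. $\square$

**Lemma 4.** Define
$$W_\omega=\sup_{n\ge1}\frac{(S_{1,\omega}(n)-\delta n)_+^2}{2n},\qquad W=\sum_{\omega\in\Omega}W_\omega.$$
Then $\mathbb Ee^W\le(1+2\delta^{-4})^{|\Omega|}$ and $F_t\subseteq\{W\ge c\psi^*\log t\}$.

*Proof.* For $w\ge0$,
$$\mathbb P(W_\omega>w)\le\sum_{n\ge1}e^{-(\delta\sqrt n+\sqrt{2w})^2/2}\le\frac2{\delta^2}e^{-w-\delta\sqrt{2w}}.$$
Hence $\mathbb Ee^{W_\omega}=1+\int_0^\infty e^w\,\mathbb P(W_\omega>w)\,dw\le1+2\delta^{-4}$. The $W_\omega$ are independent, which gives the first claim.

Suppose $i$ is pessimistic at a time $s\ge t$. Let it hold $n_\omega$ samples from stack $(1,\omega)$, and put $n=\sum_\omega n_\omega$. Pessimism gives
$$\sum_\omega S_{1,\omega}(n_\omega)>2\delta n+\sqrt{2cn\log t}.\tag{4}$$
By the definition of $W_\omega$ and Cauchy–Schwarz,
$$\sqrt{2cn\log t}<\sum_\omega\sqrt{2n_\omega W_\omega}\le\Big(2n\sum_{\omega:\,n_\omega>0}W_\omega\Big)^{1/2}.$$

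Let $x_j$ be the sum of $W_\omega/(c\log t)$ over the types with sender $j$. Every type held by $i$ has its sender in $\mathcal N_i^+$, so $\sum_{j\in\mathcal N_i^+}x_j\ge1$. On $F_t$ this holds for all $i$, and therefore $\sum_jx_j\ge\psi^*$. $\square$

We now prove Theorem 1. Lemma 4 and Markov's inequality give $\mathbb P(F_t)\le Ct^{-c\psi^*}$, so Lemma 3(a) gives the tail bound. When $c\psi^*<1$, integrating it up to $N\Delta_KT$ gives the polynomial regret bound.

When $c\psi^*\ge1$,
$$\sum_t\mathbb P(F_t)\le\sum_{t\ge1}\mathbb P(e^W\ge t)\le\mathbb Ee^W<\infty.$$
Apply Lemma 3(b), let $T\to\infty$, and then let $\theta\to0$. $\square$

## B Proof of Theorem 2

Translate the rewards so that $\mu_1=0$. Let $(x_j)$ be optimal in Definition 1 and fix an integer $m\ge1$. Put
$$a_j=\lceil mx_j\rceil,\qquad M=\sum_ja_j\le m\psi^*+N,\qquad\nu=\frac1{2(M+2)},$$
and let $t_0=K+M+D+2+2K/\nu$.

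For a large integer $H$, let $h=\sqrt{2c\log H/m}$, and write $I(z)=[-z-1,-z]$. All limits below are as $H\to\infty$ with $m$ fixed.

Let $\mathcal A$ be the event that the first $t_0$ pulls of every agent $j$ have the following outcomes.

| Rounds | Audience | Reward |
|---|---|---|
| $1$ | $\{j\}$ | in $I(h)$ |
| $2,\dots,K$ | $\{j\}$ | in $I((1+\nu)h)$ |
| $K+1,\dots,K+a_j$ | $\mathcal N_j^+$ | in $I(h)$ |
| $K+a_j+1$ | $\{j\}$ | in $I(2h)$ |
| $K+a_j+2,\dots,t_0$ | $\{j\}$ | at least the mean of the arm pulled |

**Lemma 5.** $\mathbb P(\mathcal A)\ge H^{-c(M+4N(K+1))/m-o(1)}$.

*Proof.* Condition successively on the past. Each prescribed audience has probability bounded below by a positive constant. For $0\le z\le2h$, a reward from any arm lies in $I(z)$ with probability at least $e^{-z^2/2-O(h)}$.

The third row contains $M$ pulls in total. The first, second and fourth rows together contain $N(K+1)$. Each reward condition in the last row has probability $1/2$, and $Nt_0$ does not depend on $H$. The product is therefore at least
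$$\exp\big(-(M+4N(K+1))h^2/2-O(h)\big).\qquad\square$$

**Lemma 6.** For large $H$, on $\mathcal A$, agent $j$ pulls arm 1 in rounds $K+1,\dots,K+a_j+1$ and in no later round up to $t_0$.

*Proof.* We use induction on the round, for all agents together. By the induction hypothesis, all non-private samples so far come from arm 1 and lie in $I(h)$. All bonuses are at most $\sqrt{2c\log t_0}$, which is less than $\nu h-1$ for large $H$.

Before its pull in round $K+a_j+1$, agent $j$ has $\hat\mu_1^j\ge-h-1$, while $\hat\mu_k^j\le-(1+\nu)h$ for $k>1$. It therefore chooses arm 1.

After that pull, it holds at most $M+2$ samples of arm 1. All are at most $-h$, and one is at most $-2h$. Hence
$$\hat\mu_1^j\le-h-\frac h{M+2}=-(1+2\nu)h.\tag{5}$$
Its other empirical means are at least $-(1+\nu)h-1$, so it does not choose arm 1. $\square$

**Lemma 7.** For large $H$, conditionally on $\mathcal A$, with probability at least $1/2$ nobody pulls arm 1 in rounds $t_0+1,\dots,H$.

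*Proof.* Use fresh stacks after round $t_0$, and let $U'$ be their copy of $U$. Choose a constant $u_0$ with $\mathbb P(U'\le u_0)\ge1/2$, and assume this event.

Let $t_0\le t<H$, and suppose nobody has pulled arm 1 in rounds $t_0+1,\dots,t$. Agent $i$ holds at least $\sum_{j\in\mathcal N_i^+}a_j\ge m$ samples of arm 1, so its bonus for that arm is at most $h$. By (5), $Q_1^i(t)\le-2\nu h$.

By the choice of $t_0$, some $k>1$ has $N_k^i(t)\ge2/\nu$. The total shortfall of these samples has three parts:

- The initial sample contributes at most $(1+\nu)h+1$.
- The other samples up to round $t_0$ contribute at most $0$.
- The later samples contribute at most $\delta N_k^i(t)+u_0$.

For large $H$, the total is at most $2h+\delta N_k^i(t)$. Therefore
$$Q_k^i(t)\ge\mu_K-\delta-\nu h>-2\nu h.$$
So nobody pulls arm 1 in round $t+1$, and induction finishes the proof. $\square$

We now prove Theorem 2. On the event of Lemma 7, $R_H\ge N\Delta_2(H-t_0)$. Choose $m$ with $cN(4K+5)/m<\varepsilon/2$, and put $H=\lceil x/(N\Delta_2)\rceil+t_0$. For large $x\le(1-\varepsilon)N\Delta_2T$ we have $H\le T$. Lemmas 5 and 7 then give
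$$\mathbb P(R_T\ge x)\ge\tfrac12H^{-c\psi^*-\varepsilon/2-o(1)}\ge x^{-c\psi^*-\varepsilon}.\qquad\square$$

## C Proof of Theorem 3

**Part (a).** Let $\beta>0$ bound all shortfalls. Choose $\varepsilon\in(0,2c/\beta^2)$ such that
$$\kappa:=cN\Big(1-\frac{\beta^2\varepsilon}{2c}\Big)^2>1.$$
We will take $q_0<1$, so the set $\Omega$ does not depend on the values $pp_i$.

Let $U_0=\sum_\omega\sup_{n\ge0}(|S_{1,\omega}(n)|-\delta n)$. Its law does not depend on these values either, and Lemma 1(a) holds with $U_0$ in place of $U$. Choose $C_1\ge1$ with $\mathbb P(U_0>\delta C_1\log t)\le Ct^{-2}$.

Let $Z$ count the non-private types among the first $\lfloor C_1\log t\rfloor$ entries of the $N$ type sequences of arm 1. Each entry is non-private with probability at most $Nq_0$. Take $\lambda=3/\varepsilon$ and $q_0=(N^2C_1e^\lambda)^{-1}$. A Chernoff bound gives
$$\mathbb P(Z>\varepsilon\log t)\le\exp\big((-\lambda\varepsilon+N^2C_1q_0e^\lambda)\log t\big)=t^{-2}.$$

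Suppose $F_t$ holds, $U_0\le\delta C_1\log t$ and $Z\le\varepsilon\log t$. When all agents are pessimistic, each has pulled arm 1 at most $C_1\log t$ times. So at most $\varepsilon\log t$ non-private samples of arm 1 exist.

Consider an agent holding $n$ samples of arm 1. By (4), $\beta n\ge\sqrt{2cn\log t}$, and hence $\sqrt{2cn\log t}\ge2c\log t/\beta$. The non-private samples contribute at most
$$\beta\varepsilon\log t\le\frac{\beta^2\varepsilon}{2c}\sqrt{2cn\log t}$$
to the left side of (4). The agent's private type $\omega$ therefore satisfies $W_\omega\ge(\kappa/N)\log t$.

The $N$ private types are distinct, so $W\ge\kappa\log t$. By Lemma 4, $\mathbb P(F_t)\le C(t^{-2}+t^{-\kappa})$. This is summable, and Lemma 3(b) applies.

**Part (b).** The instance is of the kind used by Salomon et al. (2011) for one agent. With perfect links on the complete graph, all agents hold the same data.

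Put $n_*=\lceil2c\log T/0.81\rceil+1$, and suppose the group's first $n_*+N$ rewards from arm 1 all equal $-1$. Once the agents hold at least $n_*$ of them, the index of arm 1 stays below $-0.1$ until time $T$. So arm 1 is pulled at most $n_*+N$ times.

This event has probability $2^{-n_*-N}\ge T^{-2c}/C$, because $\log2<0.81$. On it, $R_T\ge0.1(NT-n_*-N)$. The same argument with $N=1$ covers isolated agents. $\square$

## D Proof of Theorem 4

**Part (a).** Let $G$ be $d$-regular, so that $\psi^*=N/(d+1)$. Choose $u_0$ such that, with probability at least $1/2$, the reward terms of $U$ with $k>1$ sum to at most $u_0$. On this event, all empirical means of suboptimal arms stay at or above $\mu_K-\delta-u_0$.

Independently, require all $N$ rewards in round 1 to be less than
$$\mu_K-\delta-u_0-\sqrt{2c\log H/(d+1)}.$$
This has probability $H^{-cN/(d+1)-o(1)}$. Each agent then holds $d+1$ such samples, and nobody pulls arm 1 again up to round $H$. Conclude as in Appendix B, with $t_0=1$.

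**Part (b).** Each agent $v$ has one type, so we index stacks by $v$. Put $\ell=2c\log t$ and $n_0=\lceil\log^2t\rceil$. With the convention $0/0=0$, define
$$E_v=\max_{0\le a\le b\le n_0}\left[\frac{S_{1,v}(a)^2}a+\frac{(S_{1,v}(b)-S_{1,v}(a))^2}{b-a}\right],$$
$$E_v'=\sup_{n\ge1}\frac{(S_{2,v}(n)-\delta n)_+^2}n,\qquad E=\sum_v(E_v+E_v').$$

**Lemma 8.** There are absolute constants $\eta>0$ and $t_1$ such that, for $t\ge t_1$, the event $F_t\cap\{U\le\delta n_0\}$ implies $E\ge(3/2+2\eta)\ell$.

*Proof.* The statement is deterministic. If it fails, there is a sequence of realizations in this event with $t\to\infty$ and $E\le(3/2+o(1))\ell$. The instance and $c$ may vary along the sequence. We use only the relation $\Delta_2=5\delta$.

*Step 1: the sampling pattern is forced.* Let $s\in[t,2t]$ be a time at which all agents are pessimistic. Let $n_v$ count the pulls of arm 1 by $v$ up to $s$. By the initialization and Lemma 1(a), $1\le n_v\le n_0$. Put
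$$z_v=S_{1,v}(n_v)/n_v,\qquad e_v=n_vz_v^2\le E_v.$$
For an outer agent $w$, put
$$m_w=\sum_{v\in\mathcal N_w^+}n_v,\qquad h_w=\frac1{m_w}\sum_{v\in\mathcal N_w^+}n_vz_v.$$
Pessimism gives $h_w>2\delta+\sqrt{\ell/m_w}$. The variance decomposition gives
$$\sum_{v\in\mathcal N_w^+}e_v=m_wh_w^2+\sum_{v\in\mathcal N_w^+}n_v(z_v-h_w)^2.$$
Summing over the three outer agents, we obtain
$$
\begin{aligned}
3\ell\le\sum_wm_wh_w^2&\le2\sum_{\text{inner}}e_v+\sum_{\text{outer}}e_v\\
&\le2\sum_{\text{inner}}E_v+\sum_{\text{outer}}E_v\le2E\le(3+o(1))\ell.
\end{aligned}
$$
Each inequality thus has slack $o(\ell)$. Consequently:

1. For outer $w$, $m_wh_w^2\sim\ell$, and hence $\delta=o(h_w)$.
2. For outer $w$ and $v\in\mathcal N_w^+$, $n_v(z_v-h_w)^2=o(\ell)$.
3. For all $v$, $E_v-e_v=o(\ell)$ and $E_v'=o(\ell)$. For outer $w$, $E_w=o(\ell)$.

Any two inner values $e_v$ now sum to $(1+o(1))\ell$, so each is $(1/2+o(1))\ell$. By item 2, all inner $z_v$ and all $h_w$ are asymptotic to a common $h>0$. All inner $n_v$ are then asymptotic to $n:=\ell/(2h^2)$.

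For outer $w$,
$$\sqrt{n_w}\,h_w\le\sqrt{n_w}\,|z_w-h_w|+\sqrt{e_w}=o(\sqrt\ell),$$
so $n_w=o(n)$. Since $n_w\ge1$, it follows that $n\to\infty$.

*Step 2: UCB cannot produce this pattern.* Let $r+1\le s$ be the last round up to $s$ in which an inner agent pulls arm 1, and let $u$ be such an agent. Then $r\ge n_u-1\sim n$, so this pull was chosen by the index rule.

By time $r$, each inner $v$ has made $n_v$ or $n_v-1$ pulls of arm 1. Let $y_v$ be the shortfall of its $n_v$-th reward. Taking $(a,b)=(n_v-1,n_v)$ in the definition of $E_v$ gives
$$E_v\ge e_v+(y_v-z_v)^2.$$
By item 3, $|y_v|\le|z_v|+o(\sqrt\ell)=o(nh)$.

At time $r$, each outer stack contributes a shortfall of absolute value at most $\sqrt{n_wE_w}=o(nh)$. So $u$ holds $(3+o(1))n$ samples of arm 1, with average shortfall $(1+o(1))h$. Since $2c\log r\le(1+o(1))\ell$ and $\ell=2nh^2$,
$$Q_1^u(r)\le\mu_1-\big(1-\sqrt{2/3}-o(1)\big)h.\tag{6}$$

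An outer neighbor $w$ of $u$ has pulled arm 2 at least $r-n_w\ge(1-o(1))n$ times by time $r$. Because links are perfect, $u$ holds all these samples. Cauchy–Schwarz, as in Lemma 4, gives
$$Q_2^u(r)\ge\mu_2-\delta-\Big(\frac{\sum_vE_v'}{N_2^u(r)}\Big)^{1/2}=\mu_1-6\delta-o(h)=\mu_1-o(h).$$
Together with (6), this contradicts the choice of arm 1 in round $r+1$. $\square$

We now finish part (b). A centered 1-sub-Gaussian variable $Y$ satisfies $\mathbb Ee^{\lambda Y^2/2}\le(1-\lambda)^{-1/2}$ for $0<\lambda<1$. The two blocks in each term of $E_v$ are independent, so
$$\mathbb Ee^{\lambda E_v/2}\le\frac{(n_0+1)^2}{1-\lambda}.$$
The computation in Lemma 4 gives $\mathbb Ee^{\lambda E_v'/2}\le C$. The twelve stacks are independent, so Lemma 8 and Markov's inequality yield
$$\mathbb P(F_t)\le Ce^{-(\log t)^2/C}+C(\log t)^{24}\,t^{-\lambda c(3/2+2\eta)}.$$
For $\lambda$ close enough to 1, this is at most $Ct^{-c(3/2+\eta)}$. Both claims now follow from Lemma 3. $\square$
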